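# THE SHARP ARMIJO CONSTANT FOR DESCENT OF THE PRP METHOD WHEN THE LIPSCHITZ CONSTANT IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nosratipour and Amini made the PRP conjugate gradient method a descent method by scaling the initial steplength of an Armijo search with the Lipschitz constant of the gradient. In their computations a secant estimate replaces this constant. We determine asymptotically which Armijo constants $\delta$ guarantee descent after this replacement. Consider strictly convex quadratics in $n$ variables with condition number at most $\kappa$, and put $N=\min\{n,\sqrt{8\log\kappa/\log\log\kappa}\}$. Fix $\varepsilon\in(0,1)$ and the other line search parameters, and let $n$ and $\kappa$ be large. If $2(1-\delta)N^2\le1-\varepsilon$, the method has sufficient descent and converges linearly. If $2(1-\delta)N^2\ge1+\varepsilon$, it generates an ascent direction on some such quadratic. For the unit initial steplength the same holds with $N=\min\{n,\log\kappa/(3\log\log\kappa)\}$. When $\kappa$ is unrestricted, no deterministic initial steplength based on earlier evaluations improves the threshold. The results extend, with a sharp constant, to functions whose Hessians stay within a fixed factor of one positive definite matrix.

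**Keywords:** Unconstrained optimization, PRP method, Armijo line search, sufficient descent, lower bound.

**AMS Subject Classification:** 90C30, 65K05

## 1. Introduction

For the unconstrained problem
$$\min f(x),\qquad x\in\mathbb R^n,\tag{1}$$
the Polak–Ribière–Polyak (PRP) method starts with $d_0=-g_0$ and computes
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k,\qquad \beta_{k+1}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2},\tag{2}$$
where $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. An Armijo search reduces an initial steplength $s_k$ until
$$f(x_k+\alpha d_k)\le f_k+\delta\alpha g_k^Td_k.\tag{3}$$

With inexact searches, $d_k$ need not be a descent direction. Dai [1] showed that this can happen for a strongly convex function even under the strong Wolfe conditions. One remedy is to inspect the gradient at trial points, as Grippo and Lucidi [5] and Dai [2] do. Another is to tie the steplength to an upper bound on the curvature; see Sun and Zhang [11], Labat and Idier [6], and Dai [3]. For exact searches on strongly convex functions, Das Gupta, Freund, Sun and Taylor [4] bound the quality of the PRP direction in terms of the condition number.

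Nosratipour and Amini [9] avoid gradients at trial points by taking
$$s_k=\frac{1-c}{L}\,\frac{\|g_k\|^2}{\|d_k\|^2},\qquad c\in(0,1),\tag{4}$$
where $L$ is the Lipschitz constant of the gradient. A closely related steplength is due to Shi and Shen [10]. Rule (4) gives sufficient descent and global convergence. The computations in [9], however, replace $L$ by a number $L_0>0$ at $k=0$, and afterwards by
$$L_k=\max\Big\{L_0,\ \frac{\|g_k-g_{k-1}\|}{\|x_k-x_{k-1}\|}\Big\}.\tag{5}$$
The combination of (3), (4) and (5) is their method AN2, which their convergence proof does not cover. They also remark that convergence is lost with the usual Armijo search.

This paper asks how much of their guarantee can be kept without knowing $L$. We consider two rules:

**(U)** the usual choice $s_k=1$;

**(S)** the choice (4), with $L$ replaced by the secant estimate (5).

Define $\nu_U(\kappa),\nu_S(\kappa)\ge1$ by
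$$3\nu_U\log\nu_U=\log\kappa,\qquad \tfrac14\nu_S^2\log\nu_S=\log\kappa.\tag{6}$$
We prove that, on strictly convex quadratics with $n$ variables and condition number at most $\kappa$, the critical value of $1-\delta$ for descent is asymptotic to $1/(2N^2)$ as $N\to\infty$. Here $N=\min\{n,\nu_U\}$ for (U) and $N=\min\{n,\nu_S\}$ for (S). The extreme cases are as follows.

| Rule | $n\to\infty$, $\kappa$ unrestricted | $\kappa\to\infty$, $n$ unrestricted |
|---|---|---|
| (U) | $\dfrac1{2n^2}$ | $\dfrac92\Big(\dfrac{\log\log\kappa}{\log\kappa}\Big)^2$ |
| (S) | $\dfrac1{2n^2}$ | $\dfrac{\log\log\kappa}{16\log\kappa}$ |

Thus, on quadratics, knowledge of the dimension alone can replace both the Lipschitz constant and the gradient tests. The secant estimate gains nothing asymptotically in $n$, and it gains a square root in the dependence on $\kappa$. We know of no earlier descent guarantee of this kind for the unmodified PRP method, nor of matching examples.

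The positive result rests on an interlacing property between reciprocal steplengths and eigenvalues. The examples reveal a tridiagonal Hessian one coordinate at a time, following the resisting oracle idea of Nemirovsky and Yudin [7].

In §2 we state the algorithm and the basic estimates. Sufficient descent and convergence are proved in §3, and the matching examples are built in §4. In §5 we discuss the assumptions and give an example with the parameters of [9].

**Notation.** We write $f_k=f(x_k)$, $\|\cdot\|$ for the Euclidean norm, $\|x\|_A^2=x^TAx$ and $a_+=\max\{a,0\}$. Logarithms are natural.

## 2. The algorithm

Let $q\ge1$ and $1\le\kappa\le\infty$. We denote by $\mathcal F(n,\kappa,q)$ the class of differentiable functions on $\mathbb R^n$ for which some symmetric positive definite matrix $A$ has the following properties.

**(H1)** The functions $f(x)-\frac12\|x\|_A^2$ and $\frac q2\|x\|_A^2-f(x)$ are convex.

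**(H2)** The extreme eigenvalues $\mu\le\Lambda$ of $A$ satisfy $\Lambda/\mu\le\kappa$.

For twice differentiable $f$, (H1) means $A\preceq\nabla^2f\preceq qA$. The case $q=1$ consists of strictly convex quadratics.

> **Algorithm 1: PRP method with Armijo backtracking**
>
> **Input:** $x_0\in\mathbb R^n$, constants $\delta,\rho\in(0,1)$, and a rule for $s_k$.
>
> For $k=0,1,\dots$, while $g_k\neq0$:
> 1. Compute $d_k$ by (2) and $s_k$ by the rule.
> 2. Let $\alpha_k$ be the first of the trial steplengths $s_k,\rho s_k,\rho^2s_k,\dots$ that satisfies (3).
> 3. Set $x_{k+1}=x_k+\alpha_kd_k$ and compute $g_{k+1}$.

A *rule* is any deterministic way of computing $s_k>0$ from the points, function values and gradients obtained before the search along $d_k$ begins. We say that the algorithm *breaks down* if $g_k^Td_k>0$. For convex $f$, no $\alpha>0$ then satisfies (3), so step 2 never ends.

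We use the ratios
$$r_k=\frac{-g_k^Td_k}{\|g_k\|^2},\qquad \omega_k=\frac{y_k^Td_k}{-g_k^Td_k},\qquad \tau_k=\omega_kr_k,\qquad t_k=\frac{-y_k^Tg_k}{\|g_k\|^2},$$
$$Y_k=\frac{\|y_k\|^2}{\|g_k\|^2},\qquad G_k=\frac{\|g_{k+1}\|^2}{\|g_k\|^2}=1-2t_k+Y_k,\qquad Z_k=\frac{\|d_k\|^2}{\|g_k\|^2}.$$
Sufficient descent means $\inf_kr_k>0$. The Cauchy–Schwarz inequality gives $Y_k\ge t_k^2$ and $Z_k\ge r_k^2$. By (2), $r_0=1$ and
$$r_{k+1}=1+(1-\omega_k)r_kb_k,\qquad b_k:=\frac{\beta_{k+1}}{G_k}=\frac{Y_k-t_k}{G_k}=1-\frac{1-t_k}{G_k}.\tag{7}$$
Finally, put
$$\Omega=(1+\sqrt q)(1-\delta).$$

**Lemma 2.1.** *Suppose that (H1) holds and $r_k>0$. Then the $k$th line search ends, $0<\omega_k\le\Omega$, and*
$$\alpha_k\|d_k\|_A^2\le\tau_k\|g_k\|^2,\qquad \|y_k\|_{A^{-1}}^2\le q\alpha_k\tau_k\|g_k\|^2.\tag{8}$$

*Proof.* By (H1), condition (3) holds whenever
$$q\alpha\|d_k\|_A^2\le2(1-\delta)r_k\|g_k\|^2,\tag{9}$$
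so the search ends. The function $x\mapsto f(A^{-1/2}x)$ is $1$-strongly convex and has a $q$-Lipschitz gradient. Strong monotonicity and cocoercivity of this gradient [8, §2.1] give (8). In particular $\omega_k>0$.

Let $\varphi(\theta)=f(x_k+\theta\alpha_kd_k)$ and $E=\alpha_k^2\|d_k\|_A^2$. Then $\varphi'$ is Lipschitz and $E\le\varphi''\le qE$ almost everywhere. Put $K(\theta)=1-(1+\sqrt q)(1-\theta)$. On $[0,1]$, the integral of the negative part of $K$ is $q$ times that of its positive part. Hence $\int_0^1K\varphi''\le0$. Together with (3), this gives
$$\varphi'(1)-\varphi'(0)\le(1+\sqrt q)\big(\varphi(1)-\varphi(0)-\varphi'(0)\big)\le\Omega|\varphi'(0)|,$$
which is $\omega_k\le\Omega$. □

**Lemma 2.2.** *Suppose that (H1) holds, $M\ge4q$, and $r_j>0$, $\tau_j\le1/M$ for all $j\le k$. Then, for $j\le k$,*
$$\|d_j\|_A\le2\|g_j\|_A,\qquad \alpha_j\|g_j\|_A^2\le4\tau_j\|g_j\|^2,\qquad |t_j-\tau_j|\le\frac{2q}M\tau_j.\tag{10}$$
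*In particular, $0<t_j\le2/M\le1/2$, $g_{j+1}\ne0$ and $b_j<1$.*

*Proof.* For $j\ge1$, (2) and (8) give
$$\|d_j+g_j\|_A\le\frac{\|g_j\|_A\,\|y_{j-1}\|_{A^{-1}}\,\|d_{j-1}\|_A}{\|g_{j-1}\|^2}\le\frac{\sqrt q}M\|g_j\|_A.$$
For $j=0$ the left side is zero. So $\|d_j\|_A$ and $\|g_j\|_A$ differ by a factor of at most $2$. With (8), this proves the first two inequalities. Next,
$$|t_j-\tau_j|\,\|g_j\|^2=|y_j^T(d_j+g_j)|\le\frac{\sqrt q}M\|y_j\|_{A^{-1}}\|g_j\|_A\le\frac{2q}M\tau_j\|g_j\|^2.$$
The remaining claims follow from this bound, from $g_{j+1}^Tg_j=(1-t_j)\|g_j\|^2$, and from (7). □

## 3. Convergence analysis

Since $G_k\ge(1-t_k)^2$, we have $b_k\ge-t_k/(1-t_k)$ when $t_k<1$. By (7) and (10), descent can then be lost only after $r_k$ has grown to about $\Omega^{-1/2}$. We therefore bound $r_k$ from above.

In the next three lemmas we assume (H1), (H2) and
$$M\ge4q,\qquad \Omega M^2\le1,\qquad 0<r_j\le M\quad(0\le j\le k).\tag{11}$$
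Then $\tau_j\le1/M$, so Lemma 2.2 applies, and (7) gives
$$r_{j+1}<r_j+1\qquad(j\le k).\tag{12}$$
We put $B=\lceil q\rceil+23$.

**Lemma 3.1.** *If $j<k$ and $r_{j+1}\ge B$, then $A$ has an eigenvalue $\lambda$ with $1/\alpha_j<\lambda<1/\alpha_{j+1}$.*

*Proof.* By (7), $b_j\ge(B-1)/M$. Since $t_j>0$, we have $Y_j/G_j\ge b_j$. We also have $Y_j\ge b_j$, because
$$Y_jG_j-(Y_j-t_j)=(Y_j-t_j)^2+t_j(1-t_j)\ge0.$$
Therefore
$$\max\{\|g_j\|^2,\|g_{j+1}\|^2\}\le\frac M{B-1}\|y_j\|^2.$$
Let $P$ be the spectral projector of $A$ for the eigenvalues greater than $1/\alpha_j$. If the lemma fails, all these eigenvalues are at least $1/\alpha_{j+1}$. For $i=j$ and $i=j+1$, (10) then yields
$$\|Pg_i\|^2\le\alpha_i\|g_i\|_A^2\le\frac4M\|g_i\|^2\le\frac4{B-1}\|y_j\|^2.$$
Hence $\|Py_j\|^2\le16\|y_j\|^2/(B-1)$. On the other hand, (8) gives
$$\|(I-P)y_j\|^2\le\frac{\|y_j\|_{A^{-1}}^2}{\alpha_j}\le\frac qM\|g_j\|^2\le\frac q{B-1}\|y_j\|^2.$$
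As $y_j\ne0$, adding these bounds gives $B-1\le q+16$, a contradiction. □

For rule (S) we also need to know that a large $r_j$ forces a very long direction. Put
$$W_j=\beta_{j+1}^2/G_j,\qquad \zeta_i=1\ \ (1\le i\le23),\qquad \zeta_i=\tfrac i8\,\zeta_{i-1}\ \ (i\ge24).$$
The Cauchy–Schwarz inequality gives $W_j\le Y_j$.

**Lemma 3.2.** *(a) If $j<k$ and $r_{j+1}\ge i\ge2$, then*
$$Z_{j+1}\ge W_jZ_j,\qquad W_j\ge\frac{(i-1)^2}{2r_j(r_j+1-i)}.$$
*If moreover $r_j<i$, then $W_j\ge i/8$.*

*(b) If $j\le k$ and $r_j\ge1$, then $Z_j\ge\zeta_{\lfloor r_j\rfloor}$.*

*Proof.* (a) By (7), $(i-1)/r_j\le b_j<1$. Thus $\beta_{j+1}>0$. Also $g_{j+1}^Td_j<0$, since $\omega_j<1$. It follows from (2) that $\|d_{j+1}\|\ge\beta_{j+1}\|d_j\|$, which is the first inequality. The second follows from
$$W_j=(1-t_j)\frac{b_j^2}{1-b_j}$$
and $t_j\le1/2$. If $r_j<i$, it gives $W_j\ge(i-1)^2/(2i)\ge i/8$.

(b) For $1\le r_j<24$ the claim follows from $Z_j\ge r_j^2$. This includes $j=0$, and we continue by induction. Let $i=\lfloor r_{j+1}\rfloor\ge24$ and $l=\lfloor r_j\rfloor$. By (12), $l\ge i-1$. Part (a) and the induction hypothesis give
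$$Z_{j+1}\ge\frac{(i-1)^2\,\zeta_l}{2(l+1)(l+2-i)}.$$
When $l\ge i-1$ increases by one, the numerator is multiplied by at least $3$ and the denominator by less than $3$. So the right side is smallest at $l=i-1$, where it is at least $i\zeta_{i-1}/8=\zeta_i$. □

**Lemma 3.3.** *Let $m=\lfloor r_k\rfloor>B$. With a constant $C$ depending only on $q$, every rule satisfies*
$$n\ge m-B,\qquad \log\kappa\ge3m\log m-Cm.$$
*Under rule (S) we also have $\log\kappa\ge\frac14m^2\log m-Cm^2$.*

*Proof.* Let $p<k$ be the last index with $r_p<B$. Lemma 3.1 applies to $j=p,\dots,k-1$. Hence $\alpha_p>\dots>\alpha_k$, and $A$ has at least $k-p$ distinct eigenvalues. By (12), $m\le B+k-p\le B+n$.

Lemma 3.1 also gives $1/\alpha_{k-1}<\Lambda$, while (10) gives $\alpha_p\mu\le4\tau_p\le1$. Thus
$$\kappa\ge\prod_{j=p}^{k-2}\frac{\alpha_j}{\alpha_{j+1}},\tag{13}$$
and every factor exceeds $1$. Since $r_{k-1}>m-1$, each integer $i\in[B,m-1]$ has an index $j\in[p,k-2]$ with $r_j<i\le r_{j+1}$. By (12), $\lfloor r_{j+1}\rfloor=i$, so these indices are distinct.

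For such an index, (8), (10) and Lemma 3.2 give
$$\frac i8\le W_j\le\frac{\|g_{j+1}\|_A^2\,\|y_j\|_{A^{-1}}^2}{\|g_{j+1}\|^2\,\|g_j\|^2}\le\frac{4q}{M^2}\,\frac{\alpha_j}{\alpha_{j+1}}.$$
As $M\ge m$, we obtain $\kappa\ge\prod_{i=B}^{m-1}m^2i/(32q)$. Stirling's formula now gives the second claim.

Under (S) we have $\alpha_{j+1}\le1/(L_{j+1}Z_{j+1})$ and $L_{j+1}\ge\sqrt{Y_j/Z_j}/\alpha_j$. For the same indices $Y_j\ge W_j\ge1$, so Lemma 3.2 yields
$$\frac{\alpha_j}{\alpha_{j+1}}\ge Z_{j+1}\sqrt{Y_j/Z_j}\ge\sqrt{Z_{j+1}W_jY_j}\ge\sqrt{\zeta_i}.$$
Hence $\log\kappa\ge\frac12\sum_{i=B}^{m-1}\log\zeta_i$ by (13). Since $\log\zeta_i=i\log i+O(i)$, the last claim follows. □

**Theorem 3.1.** *For $q\ge1$ and $\varepsilon\in(0,1)$ there is $N_0=N_0(q,\varepsilon)$ with the following property. Let $N\ge N_0$ and*
$$(1+\sqrt q)(1-\delta)N^2\le1-\varepsilon.$$
*Let $f\in\mathcal F(n,\kappa,q)$, and suppose that one of the following holds:*

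1. *$n\le N$;*
2. *$\nu_U(\kappa)\le N$;*
3. *rule (S) is used and $\nu_S(\kappa)\le N$.*

*Then Algorithm 1 is well defined from every $x_0$, and*
$$-2N\|g_k\|^2\le g_k^Td_k\le-\frac\varepsilon4\|g_k\|^2\qquad\text{for all }k.$$
*Under (U), (S), or any rule with $\inf_ks_k>0$, the values $f_k$ converge linearly to $\min f$.*

*Proof.* Assume $g_0\ne0$ and put $M=(1+\varepsilon/4)N$, so that $\Omega M^2\le1-\varepsilon/2$. We prove $\varepsilon/4\le r_k\le M$ by induction. This holds for $k=0$. If it holds up to $k$, then so does (11).

Suppose that $r_k>M-1$. For large $N_0$, the integer $m=\lfloor r_k\rfloor$ lies between $(1+\varepsilon/8)N$ and $2N$. Lemma 3.3 then gives $n>N$ and $\log\kappa>3N\log N$. Under (S) it also gives $\log\kappa>\frac14N^2\log N$. This contradicts the hypothesis. Hence $r_k\le M-1$, and $r_{k+1}\le M$ by (12).

For the lower bound, (7), Lemma 2.2 and $G_k\ge(1-t_k)^2$ give
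$$r_{k+1}\ge1-\frac{r_kt_k}{1-t_k}\ge1-\Omega M^2\,\frac{1+2q/M}{1-2/M}\ge\frac\varepsilon4$$
for large $N_0$. This completes the induction.

By (10), $\|d_k\|_A^2\le4\Lambda\|g_k\|^2$ and $Z_k\le4\Lambda/\mu$. Since $L_k\le\max\{L_0,q\Lambda\}$, rule (S) has $\inf s_k>0$, as does (U). For any rule with this property, (9) shows that $\inf\alpha_k>0$. Finally, (3) and strong convexity give
$$f_k-f_{k+1}\ge\delta\alpha_kr_k\|g_k\|^2\ge2\mu\delta\alpha_kr_k\,(f_k-\min f),$$
which proves linear convergence. □

## 4. Matching examples

We construct a quadratic on which every step makes the gradient much longer. Then $b_k$ is close to $1$, and $r_k$ grows by almost one per step when $1-\delta$ is small. A last step that shortens the gradient produces an ascent direction.

Let $e_0,\dots,e_{n-1}$ be the coordinate vectors. Put $V_k=\operatorname{span}\{e_0,\dots,e_k\}$ and $V_{-1}=\{0\}$.

**Lemma 4.1.** *Fix a rule. Let $1\le m\le n$, $l=m-1$ and $0<\eta\le1/5$. Let $\omega\in(0,1)$ satisfy $\omega\le2(1-\delta)<\omega/\rho$, and let $\omega'\in[\omega/2,\omega]$. Then there is a strictly convex quadratic $f(x)=\frac12x^TAx+e_0^Tx$ on which Algorithm 1, started at $x_0=0$, reaches $x_l$ and has the following properties.*

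*(a) For $k\le l$, $|r_k/\bar r_k-1|\le\eta$, where $\bar r_k=\sum_{j=0}^k(1-\omega)^j$.*

*(b) Some number $\alpha_l\in\{s_l,\rho s_l,\dots\}$ satisfies*
$$\alpha_l\|d_l\|_A^2=\omega'r_l\|g_l\|^2,\qquad \alpha_l\Lambda\le(1+4\eta)\omega'r_l.$$
*Moreover, $\|d_l+g_l\|_A\le\eta\|d_l\|_A$.*

*(c) There is a linear functional $\xi$ with $|\xi(x)|\le\|x\|_A$ and $\xi(d_l)=\sqrt{1-\eta}\,\|d_l\|_A$. It vanishes at all points evaluated before the search along $d_l$.*

*(d) If $\omega\ge a/m^2$ with $a\in(0,1]$, then*
$$\log\frac\Lambda\mu\le\begin{cases}3m\log m+Cm&\text{under (U)},\\ \frac14m^2\log m+Cm^2&\text{under (S)},\end{cases}$$
*where $C$ depends only on $a,\eta,\rho$ and $c$.*

*Proof.* We take $A=R^TR$ with $R$ bidiagonal:
$$e_j^TRx=u_j\,e_j^Tx+v_j\,e_{j+1}^Tx,\qquad u_j>0,$$
where the second term is absent for $j=n-1$. The values of $f$ on $V_k$ depend only on $u_0,\dots,u_k$ and $v_0,\dots,v_{k-1}$. The gradients at points of $V_k$ depend in addition on $v_k$, and only through their $e_{k+1}$ component. We may therefore choose $u_0,v_0,u_1,\dots$ in this order while the algorithm runs, and choose $u_k$ after $s_k$ is known.

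Put
$$\Gamma=\frac{16m}\eta\ge80,\qquad \sigma_k=\omega r_k\ \ (k<l),\qquad \sigma_l=\omega'r_l,\qquad \lambda_k=\frac{\sigma_k}{\alpha_k}.$$

*Induction hypothesis.* At stage $k$ we have $x_k\in V_{k-1}$ and $g_k,d_k\in V_k$, with $h_k:=e_k^Tg_k=-e_k^Td_k$. The number $u_k$ and a trial steplength $\alpha_k$ have been chosen so that
$$\|d_k\|_A^2=\lambda_k\|g_k\|^2,\qquad u_k^2h_k^2\ge(1-\eta)\|d_k\|_A^2,\qquad h_k^2\ge(1-\eta)\|g_k\|^2,\tag{14}$$
and $\|d_k+g_k\|_A\le\eta\|d_k\|_A$. For $j<k$ we have
$$\omega_j=\omega,\qquad G_j=\Gamma,\qquad |b_j-1|\le4/\Gamma,\qquad |v_j|\le\eta u_{j+1},\qquad \lambda_j\le\lambda_{j+1}.\tag{15}$$
For $k=0$, take $\alpha_0=s_0$ and $u_0^2=\lambda_0$.

We note two consequences. First, (7) and (15) give $r_k\ge1$ and
$$(1-4/\Gamma)^k\le r_k/\bar r_k\le(1+4/\Gamma)^k.$$
This proves (a) at stage $k$, and it gives $\sigma_k\le2$.

Second, (14) and $u_k^2h_k^2\le\|d_k\|_A^2$ give $(1-\eta)\lambda_k\le u_k^2\le\lambda_k/(1-\eta)$. With $D=\operatorname{diag}(u_j)$, (15) gives $\|Rx-Dx\|\le\eta\|Dx\|$ on $V_k$. Since $(1+\eta)^2/(1-\eta)\le1+4\eta$, it follows that
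$$(1-\eta)^3\lambda_0\|x\|^2\le\|x\|_A^2\le(1+4\eta)\lambda_k\|x\|^2\qquad(x\in V_k).\tag{16}$$

*Choice of $v_k$.* Let $k<l$. On a quadratic, (3) is equivalent to (9) with $q=1$. By (14), $\alpha_k\|d_k\|_A^2=\omega r_k\|g_k\|^2$. As $\omega\le2(1-\delta)<\omega/\rho$, the search accepts $\alpha_k$ and rejects all larger trial steplengths. Thus $\omega_k=\omega$ and
$$g_{k+1}=\tilde g+h_{k+1}e_{k+1},\qquad h_{k+1}=-\alpha_ku_kv_kh_k,$$
where $\tilde g\in V_k$ is already determined. The vector $\tilde g-g_k$ is the projection of $\alpha_kAd_k$ on $V_k$. So (14) and (16) give $\|\tilde g-g_k\|\le\sqrt{1+4\eta}\,\sigma_k\|g_k\|$, and hence $\|\tilde g\|\le4\|g_k\|$.

Choose $v_k$ so that $G_k=\Gamma$. Then
$$h_{k+1}^2\ge(1-\eta)\|g_{k+1}\|^2,\qquad |b_k-1|=\frac{|\tilde g^Tg_k|}{\|g_{k+1}\|^2}\le\frac4\Gamma.$$
Put $\Theta=\Gamma\lambda_k/\sigma_k^2$. By (14),
$$v_k^2\le\frac{\Gamma}{(1-\eta)\alpha_k^2\lambda_k}\le2\Theta.$$
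Since $0<\beta_{k+1}\le\Gamma+4$, we also have
$$\|\tilde g\|_A+\beta_{k+1}\|d_k\|_A\le(\Gamma+10)\sqrt{\lambda_k}\,\|g_k\|\le\tfrac94\sqrt\Theta\,\|g_{k+1}\|.\tag{17}$$

*Choice of $u_{k+1}$.* The quantities $d_{k+1}$, $r_{k+1}$ and $s_{k+1}$ are now known. We have $\|d_{k+1}\|_A^2=Q+u_{k+1}^2h_{k+1}^2$, where
$$Q=\|R(\beta_{k+1}d_k-\tilde g)-v_kh_{k+1}e_k\|^2\le\big(\tfrac94+\sqrt2\big)^2\Theta\|g_{k+1}\|^2\le16\Theta\|g_{k+1}\|^2.$$
Let $\alpha_{k+1}$ be the largest trial steplength for which $\lambda_{k+1}\ge16\Theta/\eta^2$. Define $u_{k+1}>0$ by
$$u_{k+1}^2h_{k+1}^2=\lambda_{k+1}\|g_{k+1}\|^2-Q.$$
Since $Q\le\eta^2\lambda_{k+1}\|g_{k+1}\|^2$, this is possible and (14) holds at $k+1$. Moreover,
$$v_k^2\le\eta^2\lambda_{k+1}/8\le\eta^2u_{k+1}^2,\qquad \lambda_{k+1}\ge\Theta\ge\lambda_k.$$
By (17), $\|d_{k+1}+g_{k+1}\|_A=\beta_{k+1}\|d_k\|_A\le\eta\|d_{k+1}\|_A$. The induction is complete.

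*Proof of (b) and (c).* Set $v_j=0$ for $j\ge l$ and $u_j=u_0$ for $j>l$. Then (16) with $k=l$ holds on all of $\mathbb R^n$, and (b) follows. We have $|u_le_l^Tx|\le\|x\|_A$, and all earlier points lie in $V_{l-1}$. By (14), a multiple of $u_le_l^Tx$ by a factor of modulus at most one satisfies (c).

*Proof of (d).* Below, $C$ denotes constants depending only on $a,\eta,\rho,c$. By (16) and $r_l\le2m$,
$$\Lambda/\mu\le4\lambda_l/\lambda_0\le8m\,\alpha_0/\alpha_l.\tag{18}$$
By construction,
$$\alpha_{k+1}\ge\min\{s_{k+1},\rho\bar\alpha_{k+1}\},\qquad \bar\alpha_{k+1}:=\frac{\eta^2\sigma_k\sigma_{k+1}}{16\Gamma}\,\alpha_k<\alpha_k.$$
Part (a) gives $\sigma_k\ge\frac25\big(1-(1-\omega)^{k+1}\big)\ge a(k+1)/(5m^2)$. Hence
$$\frac{\alpha_k}{\rho\bar\alpha_{k+1}}\le\frac{Cm^5}{(k+1)^2}.\tag{19}$$

Under (U), the minimum above is $\rho\bar\alpha_{k+1}$. Multiplying (19) over $k<l$ gives $\log(\alpha_0/\alpha_l)\le3m\log m+Cm$.

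Under (S), we use
$$\sqrt{Z_{k+1}}\le1+b_k\sqrt{\Gamma Z_k}\le2\sqrt{\Gamma Z_k},\qquad L_{k+1}\le\max\{L_0,\ 2\sqrt{\Gamma/Z_k}/\alpha_k\}.$$
Thus $Z_k\le(4\Gamma)^k$. Since $\alpha_0=(1-c)/L_0$, we obtain
$$s_{k+1}\ge\min\big\{\alpha_0(4\Gamma)^{-k-1},\ (1-c)\alpha_k(4\Gamma)^{-(k+3)/2}\big\}.$$
With (19), the numbers $\phi_k=\log(\alpha_0/\alpha_k)$ therefore satisfy
$$\phi_{k+1}\le\max\big\{(k+1)\log(4\Gamma),\ \phi_k+\tfrac k2\log(4\Gamma)+C\log(2m)\big\}.$$
It follows that
$$\phi_l\le(m+m^2/4)\log(4\Gamma)+Cm\log(2m)\le\tfrac14m^2\log m+Cm^2.$$
For both rules, (18) now gives (d). □

**Theorem 4.1.** *For $q\ge1$ and $\varepsilon,\rho,c\in(0,1)$ there is $N_1=N_1(q,\varepsilon,\rho,c)$ with the following property. Let $n\ge N\ge N_1$, and let $\delta\in(0,1)$ satisfy*
$$(1+\sqrt q)(1-\delta)N^2\ge1+\varepsilon.$$
*Then for every rule there are $\kappa<\infty$ and $f\in\mathcal F(n,\kappa,q)$ such that Algorithm 1, started at $0$, breaks down after at most $N$ steps. One can take $\nu_U(\kappa)\le N$ under (U), and $\nu_S(\kappa)\le N$ under (S) with any $L_0>0$.*

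*Proof.* Let $\Omega_0>0$ be a sufficiently small constant, depending only on $q$ and $\varepsilon$.

*Case 1: $\Omega\le\Omega_0$.* Put $m=\lceil\sqrt{(1+\varepsilon/2)/\Omega}\,\rceil$. For small $\Omega_0$, the integer $m$ is large and
$$1+\varepsilon/2\le\Omega m^2\le1+3\varepsilon/4.$$
In particular, $m\le\vartheta N$ with $\vartheta=\sqrt{(1+3\varepsilon/4)/(1+\varepsilon)}<1$.

Fix $\eta=\eta(\varepsilon)\in(0,1/5]$ with $(1-\eta)^3(1+\varepsilon/2)>1$, and set
$$z=\sqrt{1+(1-\eta)(q-1)},\qquad \omega=2(1-\delta),\qquad \omega'=\frac{1+z}{2z}\,\omega.$$
Note that $\Omega/\sqrt q\le\omega\le\Omega$. Apply Lemma 4.1, and consider
$$f(x)=\tfrac12x^TAx+e_0^Tx+\frac{q-1}2\Big(\xi(x)-\frac z{1+z}\,\alpha_l\,\xi(d_l)\Big)_+^2.$$
By (c), this function satisfies (H1), and its last term vanishes near every point evaluated before the search along $d_l$. So the run up to $x_l$ is unchanged.

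Let $\varphi(\theta)=f(x_l+\theta\alpha_ld_l)$ and $E=\alpha_l^2\|d_l\|_A^2=\omega'|\varphi'(0)|$. Then
$$\varphi(\theta)-\varphi(0)-\theta\varphi'(0)=\frac E2\Big[\theta^2+(z^2-1)\Big(\theta-\frac z{1+z}\Big)_+^2\Big].$$
At $\theta=1$ the right side equals $Ez/(1+z)=(1-\delta)|\varphi'(0)|$. Thus (3) holds with equality at $\alpha_l$, and by strict convexity it fails for every larger steplength. The search returns $\alpha_l$. Since $\varphi'(1)-\varphi'(0)=zE$,
$$\omega_l=z\omega'=(1+z)(1-\delta)\ge(1-\eta)\Omega.$$

By (a) and Lemma 2.1, $\tau_j\le3/m$ for all $j\le l$. Lemma 2.2 with $M=m/3$ gives $t_l=\tau_l(1+O(1/m))$, where the implied constants depend only on $q$. By (8) and (b),
$$Y_l\le q\Lambda\alpha_l\tau_l\le2q\tau_l^2.$$
Hence $b_l=-\tau_l(1+O(1/m))$. Also $r_l\ge(1-\eta)m(1-\omega)^m\ge(1-\eta)(m-2)$. Now (7) yields
$$r_m=1-\omega_lr_l^2\big(1+O(1/m)\big)\le1-(1-\eta)^3(1+\varepsilon/2)+O(1/m).$$
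This is negative if $\Omega_0$ is small, so the algorithm breaks down. Part (d) with $a=1/\sqrt q$, together with $m\le\vartheta N$, gives the bounds on $\kappa=\Lambda/\mu$ when $N_1$ is large.

*Case 2: $\Omega>\Omega_0$ and $\delta\ge1/2$.* Take $\omega=\omega'=\min\{2(1-\delta),\sqrt\rho\}$. Then $\omega\le2(1-\delta)<\omega/\rho$. Moreover, $\omega$ lies in a compact interval $J\subset(0,1)$ depending only on $q,\varepsilon,\rho$.

Use the quadratic of Lemma 4.1. The search returns $\alpha_l$, and (b) gives
$$\tau_l=\omega r_l,\qquad |t_l-\tau_l|\le\eta\tau_l,\qquad t_l^2\le Y_l\le(1+4\eta)\tau_l^2.$$
For fixed $m$, let $\eta\to0$. Then $\tau_l\to1-(1-\omega)^m$ by (a), and (7) gives
$$r_m\longrightarrow1-\frac{\big(1-(1-\omega)^m\big)^2}{\omega(1-\omega)^{m-1}},$$
uniformly in $\omega\in J$ and in the rule. Choose $m$ so that this limit is below $-1$ on $J$. Then choose $\eta$ so that $r_m<0$. Both $m$ and the bounds in (d) depend only on $q,\varepsilon,\rho,c$, so a large $N_1$ covers this case.

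*Case 3: $\delta<1/2$.* Take $f(x)=(1-\delta)\|x\|^2/s_0+e_0^Tx$, for which $\kappa=1$. The steplength $s_0$ is accepted, with $t_0=\omega_0=2(1-\delta)$ and $Y_0=\omega_0^2$. By (7), $r_1=1-\omega_0<0$. □

**Corollary 4.1.** *Fix $q,\rho,c$. Let $\delta^*$ be the supremum of those $\delta$ for which Algorithm 1 breaks down on some member of $\mathcal F(n,\kappa,q)$. Then*
$$1-\delta^*=\frac{1+o(1)}{(1+\sqrt q)\,N^2}\qquad\text{as }N\to\infty,$$
*where $N=\min\{n,\nu_U(\kappa)\}$ under (U) and $N=\min\{n,\nu_S(\kappa)\}$ under (S). For $\kappa=\infty$, the formula holds with $N=n$ for every rule.*

*Proof.* Apply Theorems 3.1 and 4.1 with this $N$ and arbitrary $\varepsilon\in(0,1)$. □

By (6), $\nu_U\sim\log\kappa/(3\log\log\kappa)$ and $\nu_S^2\sim8\log\kappa/\log\log\kappa$. Taking $q=1$ gives the table in §1.

## 5. Discussion

**A bound on $q$ is necessary.** For $n=1$ and $x_0=0$, consider
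$$f(x)=x+\frac{\Omega}{2\sqrt q\,s_0}\Big[x^2+(q-1)\Big(-x-\frac{\sqrt q\,s_0}{1+\sqrt q}\Big)_+^2\Big].$$
The computation in Case 1, with $z=\sqrt q$, shows that $s_0$ is accepted and $\omega_0=\Omega$. If $\Omega>1$, then $r_1=1-\Omega<0$. Hence no rule and no $\delta<1$ guarantee descent on all strongly convex functions with a Lipschitz gradient.

**The other acceptance tests.** The method AN1 of [9] asks for a decrease of $\gamma\alpha^2\|d_k\|^2$, with a constant $\gamma>0$. The method Max accepts a step that passes either this test or (3). Without the true $L$, no choice of constants gives these methods descent on all strictly convex quadratics.

To see this, take a trial steplength $\alpha=\rho^js_0<1/(2\gamma)$, and let $f(x)=x+\lambda x^2/2$ with $\lambda=2/\alpha-2\gamma$ and $x_0=0$. The steplength $\alpha$ passes the test of AN1, so both searches return some $\alpha_0\ge\alpha$. Then $r_1=1-\lambda\alpha_0<0$.

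**A numerical example.** Breakdown does not require a rejected trial or a step beyond the line minimizer. Take the values used in [9], namely $c=0.51$, $\delta=\gamma=0.25$ and $L_0=3$. Use rule (S), with $x_0=0$ and
$$f(x)=\tfrac12x^TAx+e_0^Tx,\qquad A=\frac{300}{49}\begin{pmatrix}1/2&-4\\-4&120\end{pmatrix}.$$
Here $\mu\approx2.24$ and $\Lambda/\mu\approx328$. The first two initial steplengths give
$$s_0=\tfrac{49}{300},\qquad g_1=(0.5,\ 4)^T,\qquad d_1=-(16.25,\ 4)^T,$$
$$s_1=\frac{0.49\sqrt{16.25}}{280.0625}\,s_0,\qquad g_2\approx(0.5555,\ 1.0730)^T,\qquad \beta_2\approx-0.1914.$$
They cover the fractions $\omega_0=0.5$ and $\omega_1\approx0.448$ of the exact steps. Each therefore satisfies (3) and decreases $f$ by at least $\frac\mu2s_k^2\|d_k\|^2$. So AN1, AN2 and Max all accept both. Nevertheless $g_2^Td_2\approx1.089>0$. This does not contradict the theorem of [9], which assumes the true Lipschitz constant.

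## 6. Conclusion

For fixed $q$, we have found the asymptotically exact range of Armijo constants for which the PRP method is a descent method on $\mathcal F(n,\kappa,q)$, both for the unit initial steplength and for the secant steplength of Nosratipour and Amini. The guarantee needs no Lipschitz constant and no gradients at trial points.

Its price is short steps. On quadratics, the Armijo test must restrict each step to about $1/N^2$ of the exact one. When the condition number is unrestricted, no deterministic estimate of the Lipschitz constant from earlier evaluations removes this requirement.
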